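\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dl}{\mathsf{D}}

\begin{document}

\title{Partial Relay Cooperation with a Hidden Source Queue: The Optimal Order of Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far adaptive flow control can reduce the order of the source's delay under partial relay cooperation. A source and a relay share a slotted ALOHA collision channel with erasures. Arrivals are Bernoulli with known rates, the transmission probabilities are fixed in the range where partial cooperation is needed, and the relay may serve forwarded packets first. Let the rates lie at distance $\eps$ from an interior point of the boundary segment that requires partial cooperation. The best fixed acceptance probability gives a mean source delay of $\Theta(1/\eps)$. We prove that the optimal delay over all controllers that overhear the channel, but receive no other information about the source queue, is $\Theta(\sqrt{\eps^{-1}\ln(1/\eps)})$. It is attained by a controller that only counts acknowledgments, and it cannot be beaten even if the relay detects every transmission attempt. With access to the source queue the optimal delay is $\Theta(\ln(1/\eps))$. In the interior of the other boundary segments, adaptation does not change the order.
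\end{abstract}

\section{Introduction}\label{sec:intro}

In network-level cooperation, a relay stores packets that the destination has missed and delivers them on behalf of the source \cite{Sadek,Rong}. Under random access this help has a price, since the forwarded packets contend for the same channel. Pappas, Jeon, Yuan, Traganitis and Ephremides \cite{Partial} therefore placed a flow controller at the relay, which accepts each overheard packet with a fixed probability $p_a$. They derived the stability region using the dominant systems of \cite{Rao}. They also found a boundary segment that is reached only with $0<p_a<1$.

We ask how much better the controller can do near this segment. A fixed probability leaves the source queue almost critical there, although the relay has room to speed it up or slow it down. The difficulty is that the relay does not see that queue. It hears departures but not arrivals. It cannot even recognize an empty source, because an ALOHA node is often silent while it holds packets.

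Delay under probabilistic relaying has been studied for fixed acceptance probabilities, with cognitive access in \cite{Ashour} and with random access and saturated sources in \cite{Dimitriou}. When a queue is observed and its rates can be controlled, much smaller delays are possible. Neely \cite{Neely} obtained logarithmic delay trade-offs by packet dropping. Spencer, Sudan and Xu \cite{SSX} proved that the optimal online queue length under admission control is logarithmic in heavy traffic, and \cite{QuVarma} is a recent study of state-dependent arrival control. Among models with a hidden state, the closest are the inventory systems of \cite{Bensoussan,Bai}, where the stock is observed exactly when it reaches zero. Those papers concern the existence and structure of optimal policies. In the relay network, even the visits to zero have to be inferred. We know of no earlier bound on the optimal delay in this situation.

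\subsection{Contributions}

Let $\eps$ be the distance of the arrival rates from a fixed interior point of the partial cooperation segment. Under the assumptions of Section~\ref{sec:model} we prove the following.
\begin{itemize}
\item Every stable controller that relies on overhearing has source delay $\Omega(\sqrt{\eps^{-1}\ln(1/\eps)})$, with an explicit constant. The controller may be randomized and have unlimited memory.
\item A controller that counts acknowledgments, knows the rates and serves forwarded packets first attains this order. It also keeps the total backlog at its smallest possible order, $1/\eps$.
\item The optimal delay is $\Theta(1/\eps)$ for fixed acceptance probabilities and $\Theta(\ln(1/\eps))$ for controllers that see the source queue. In the interior of the other boundary segments, the fixed probabilities of \cite{Partial} already give the optimal order.
\end{itemize}
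The first two items are the main result. The logarithmic benchmark in the third adapts the threshold rule of \cite{SSX} to two interacting queues.

The lower bound takes a system with a saturated source, as in \cite{Rao,Partial}, as a reference probability measure. It then estimates a likelihood ratio through two independent copies of the hidden process, a device used by Harris and Keane \cite{HK} for hidden renewal processes. The logarithm has a counterpart in asynchronous communication, where timing uncertainty has a logarithmic cost \cite{CTT}.

\subsection{Organization}

Section~\ref{sec:model} sets up the network and the classes of controllers. Section~\ref{sec:main} states the results, which are proved in Sections~\ref{sec:lower}--\ref{sec:bench}. Section~\ref{sec:num} evaluates them on the example of \cite{Partial}, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

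The network is that of \cite{Partial}, with source $S$, relay $R$ and destination $D$. Let $X_t$ and $Y_t$ be the numbers of packets at $S$ and $R$ at the start of slot $t=0,1,\dots$, and let $F_t\le Y_t$ count the packets at $R$ that came from $S$. The buffers are infinite and initially empty. At the end of each slot, a packet arrives at $S$ with probability $\lambda_1$ and at $R$ with probability $\lambda_2$. We write $A_t$ for the indicator of an arrival at $S$.

When nonempty, $S$ and $R$ transmit with probabilities $q_1$ and $q_2$. Simultaneous transmissions both fail. A lone transmission is decoded over the links $S$--$D$, $S$--$R$ and $R$--$D$ with probabilities $p_{13}$, $p_{12}$ and $p_{23}$. These five probabilities lie in $(0,1)$, and all the random choices are independent. If $D$ misses a packet of $S$ and $R$ decodes it, then $R$ takes it over with probability $p_t$, chosen by the flow controller. Acknowledgments are instantaneous, reliable and heard by both nodes.

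The order of service at $R$ does not affect $(X_t,Y_t)$. Our lower bounds hold for every order, and our controllers serve forwarded packets first.

Let $T_t$ indicate that $S$ transmits in slot $t$. Let $\xi_t$ collect the transmission coin of $R$, the link states, the arrival at $R$ and the controller's private random numbers in that slot. Let $\F_t$ be the complete history before slot $t$. We compare three classes of controllers, all of which know the parameters and the arrival rates.
\begin{itemize}
\item \emph{Fixed}: $p_t=p_a$ is a constant, as in \cite{Partial}.
\item \emph{Overhearing}: $p_t$ is any function of $(T_j,\xi_j)_{j<t}$.
\item \emph{Queue-aware}: $p_t$ is any $\F_t$-measurable variable.
\end{itemize}
An overhearing controller thus knows its own queue, all acknowledgments, and every attempt of $S$, including those that collide or are erased. As in \cite{Partial}, packets carry no time stamps or queue reports.

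Let $B_t$ indicate that a packet would leave $S$ in slot $t$ if $S$ were nonempty. Then
\begin{equation}\label{eq:X}
X_{t+1}=X_t-B_t\ind{X_t>0}+A_t,\qquad
\E[B_t\mid\F_t]=\begin{cases}\mu(p_t),&Y_t>0,\\ \mu(p_t)/(1-q_2),&Y_t=0,\end{cases}
\end{equation}
where $\mu(p)=q_1(1-q_2)[p_{13}+(1-p_{13})p_{12}p]$. When both nodes are nonempty, packets reach $D$ at the rate
\[
s=q_1(1-q_2)p_{13}+q_2(1-q_1)p_{23},
\]
whatever the controller does. We assume throughout that
\begin{equation}\label{eq:assume}
q_1<\frac{p_{23}}{p_{13}+p_{23}},\qquad q_2<\frac{p_{13}}{p_{13}+p_{23}}.
\end{equation}
Equivalently, $\gamma_1=s-q_2p_{23}$ and $\gamma_2=s-q_1p_{13}$ are positive. Under \eqref{eq:assume}, the region of \cite[Theorem III.2]{Partial} is $\{\lambda_2<\bar\lambda_2(\lambda_1)\}$, where
\begin{equation}\label{eq:boundary}
\bar\lambda_2(\lambda_1)=\begin{cases}
s-\lambda_1-\gamma_1\bigl(1-\lambda_1/\mu(0)\bigr),&\lambda_1\le\mu(0),\\
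s-\lambda_1,&\mu(0)\le\lambda_1\le\mu(1),\\
(1-q_1)p_{23}-\lambda_1/\omega,&\lambda_1\ge\mu(1),
\end{cases}
\qquad
\omega=\frac{q_1[p_{13}+(1-p_{13})p_{12}]}{(1-q_1)p_{23}+q_1(1-p_{13})p_{12}}<1 .
\end{equation}
The function $\bar\lambda_2$ is continuous and decreasing, with $\bar\lambda_2(0)=q_2p_{23}$. Its middle piece is the \emph{partial cooperation segment}.

We fix $\lambda_1>0$ with $\bar\lambda_2(\lambda_1)>0$, put $\lambda_2=\bar\lambda_2(\lambda_1)-\eps$, and let $\eps\downarrow0$. Constants, written $C$ or implied by $O,\Omega,\Theta$, may depend on $\lambda_1$ and the five probabilities. They never depend on $\eps$ or on the controller, and neither does the meaning of ``small $\eps$''.

\subsection{Stability Criterion and Delay}

For a nonnegative process $U$, write $\av{U}=\limsup_{n\to\infty}\frac1n\sum_{t<n}\E U_t$.

\begin{definition}
A controller is \emph{stable} if $\E[X_t+Y_t]/t\to0$. Its \emph{source delay} is $\Dl=\av{X+F}/\lambda_1$. The infima of $\Dl$ over the stable controllers of the three classes are $\Dl_{\rm fix}$, $\Dl_{\rm ovh}$ and $\Dl_{\rm qa}$.
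\end{definition}

The ratio $\Dl$ is the mean time from arrival at $S$ to delivery given by Little's law. Since $X_t+Y_t\le2t$, stability in the distributional sense of \cite{Partial} implies stability in our sense, so our lower bounds cover it. All the controllers that we construct have $\av{X+Y}<\infty$.

\subsection{Drift Relations}

Checking the four patterns of empty queues gives
\begin{equation}\label{eq:sum}
\E[X_{t+1}+Y_{t+1}-X_t-Y_t\mid\F_t]=\lambda_1+\lambda_2-s+\gamma_1\ind{X_t=0}+\gamma_2\ind{Y_t=0}+\gamma_3\ind{X_t=Y_t=0},
\end{equation}
where $\gamma_3=q_1q_2(p_{13}+p_{23})$. On the partial cooperation segment, $\lambda_1+\lambda_2-s=-\eps$. Averaging \eqref{eq:sum} shows that every stable controller then satisfies
\begin{equation}\label{eq:budget}
\av{\ind{X=0}}\le\eps/\gamma_1,\qquad \av{\ind{Y=0}}\le\eps/\gamma_2 .
\end{equation}
We call a slot \emph{empty} if $X_t=0$. By \eqref{eq:budget}, the controller has to keep the source queue short while almost never letting it run out.

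We will use two standard drift estimates.

\begin{lemma}\label{lem:drift}
Let $U_t\ge0$ be adapted, with $U_0=0$, increments at most $3$ in absolute value, and drift $d_t=\E[U_{t+1}-U_t\mid\F_t]$. Let $0<\eta\le1$.
\begin{enumerate}
\item[(a)] Suppose that at every $t$ either $d_t\le-\eta$ or $U_t\le V_t$, where $V\ge0$ and $\av V<\infty$. Then $\av U\le(9+8\av V)/(2\eta)$ and $\E U_t/t\to0$.
\item[(b)] Suppose that $\E U_t/t\to0$, $\av{(-d)^+}\le\eta$ and $\Prb(U_{t+1}=U_t+1\mid\F_t)\ge\alpha$. Then $\av U\ge\alpha/(8\eta)-1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), sum the inequality $\E[U_{t+1}^2-U_t^2]\le-2\eta\E U_t+8\E V_t+9$. This gives the bound and also $\E U_t^2=O(t)$.

For (b), put $m=\alpha/(4\eta)$. We may assume $m>1$. Let $f(u)=u^2$ for $u\le m$ and $f(u)=2mu-m^2$ for $u>m$. By convexity,
\[
f(U_{t+1})-f(U_t)\ge f'(U_t)(U_{t+1}-U_t)+\ind{U_t\le m-1,\ U_{t+1}=U_t+1}.
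\]
Average over $t$, using $0\le f'\le2m$ and Markov's inequality. We get $0\ge-2m\eta+\alpha\bigl(1-\av U/(m-1)\bigr)$, that is, $\av U\ge(m-1)/2$.
\end{proof}

\section{Main Results}\label{sec:main}

The first two theorems concern interior points of the partial cooperation segment, that is,
\begin{equation}\label{eq:face}
\mu(0)<\lambda_1<\min\{\mu(1),s\},\qquad\lambda_2=s-\lambda_1-\eps .
\end{equation}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:assume} and \eqref{eq:face}. For all small $\eps$, every stable overhearing controller has
\begin{equation}\label{eq:lower}
\Dl\ \ge\ \frac18\sqrt{\frac{(1-\lambda_1)\,\gamma_1}{\lambda_1\ln\frac1{1-q_1}}}\ \sqrt{\frac{\ln(\gamma_1/\eps)}{\eps}} .
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:assume} and \eqref{eq:face}. For all small $\eps$ there is a stable overhearing controller, whose only observations are the acknowledgments of packets leaving $S$, with
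\[
\Dl=O\left(\sqrt{\frac{\ln(1/\eps)}{\eps}}\right)\qquad\text{and}\qquad\av{X+Y}=O(1/\eps).
\]
Consequently $\Dl_{\rm ovh}=\Theta\bigl(\sqrt{\eps^{-1}\ln(1/\eps)}\bigr)$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

The next theorem compares this order with the other two classes and with the rest of the boundary.

\begin{theorem}\label{thm:bench}
Assume \eqref{eq:assume}, let $\lambda_1>0$ satisfy $\bar\lambda_2(\lambda_1)>0$, and let $\lambda_2=\bar\lambda_2(\lambda_1)-\eps$.
\begin{enumerate}
\item[(i)] If $\mu(0)<\lambda_1<\mu(1)$, then $\Dl_{\rm fix}=\Theta(1/\eps)$ and $\Dl_{\rm qa}=\Theta(\ln(1/\eps))$. Moreover, every stable controller has $\av{X+Y}=\Omega(1/\eps)$.
\item[(ii)] If $\lambda_1<\mu(0)$, then $\Dl_{\rm fix}$, $\Dl_{\rm ovh}$ and $\Dl_{\rm qa}$ are all $\Theta(1)$.
\item[(iii)] If $\lambda_1>\mu(1)$, then they are all $\Theta(1/\eps)$.
\end{enumerate}
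\end{theorem}

\begin{proof}
See Section~\ref{sec:bench}.
\end{proof}

The results also tell how much of the segment's throughput is lost under a delay constraint.

\begin{corollary}\label{cor:gap}
Assume \eqref{eq:assume} and $\mu(0)<\lambda_1<\min\{\mu(1),s\}$. For a class of controllers, let $\lambda_2(d)$ be the supremum of the rates $\lambda_2$ at which some stable controller of the class has $\Dl\le d$. As $d\to\infty$, the gap $s-\lambda_1-\lambda_2(d)$ is $\Theta(1/d)$ for fixed controllers, $\Theta(d^{-2}\ln d)$ for overhearing controllers, and $e^{-\Theta(d)}$ for queue-aware controllers.
\end{corollary}

\begin{proof}
The lower bounds on delay use the value of $\lambda_2$ only through \eqref{eq:budget} and the inequality $\lambda_2\le q_2$. They therefore hold for all $\lambda_2\in[s-\lambda_1-\eps,\,s-\lambda_1]$. By \eqref{eq:sum}, no controller is stable for larger $\lambda_2$. It remains to invert the three orders.
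\end{proof}

\begin{remark}
The order in Theorem~\ref{thm:upper} can be read as follows. After $n$ slots without news, the unseen arrivals make the source queue uncertain by about $\sqrt n$. The relay can relocate the queue only by letting it run out, and it needs about $\ln n$ empty slots to tell this from random silence. By \eqref{eq:budget}, it can afford these only once in about $n=\eps^{-1}\ln(1/\eps)$ slots.
\end{remark}

\begin{remark}
Theorem~\ref{thm:bench}(i) shows that the lower bound is due to missing information, since the same acceptance decisions give logarithmic delay when the queue is visible. It also shows that the total backlog in Theorem~\ref{thm:upper} has the best possible order.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We first show that a few empty slots do not help the relay to locate the source queue. We then combine this with \eqref{eq:budget}.

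Let $\sigma^2=\lambda_1(1-\lambda_1)$, and let $b_t$ be the largest point probability of the binomial distribution with parameters $t$ and $\lambda_1$. The sequence $b_t$ is nonincreasing, and $b_t\sim(2\pi\sigma^2t)^{-1/2}$ by the de Moivre--Laplace theorem.

\subsection{A window with few empty slots}

\begin{lemma}\label{lem:window}
Let $k,m\ge1$, $1\le r\le n$ and $t_0\ge0$ be integers. Let $\mathcal E$ be the event that there is no empty slot in $[t_0,t_0+r)$ and there are at most $k$ in $[t_0+r,t_0+n)$. For every overhearing controller,
\[
\Prb(\mathcal E,\ X_{t_0+n}<m\mid\F_{t_0})\le2mb_n+2\sqrt{k\,b_r\,(1-q_1)^{-k}} .
\]
\end{lemma}

\begin{proof}
Condition on $\F_{t_0}$ and renumber time so that $t_0=0$. Then $X_0=x$ and $Y_0$ are constants. Write $A=(A_t)_{t<n}$ for the arrivals at $S$ and $\mathcal O=(T_t,\xi_t)_{t<n}$ for the observations. By induction on $t$, the observations before slot $t$ determine $Y_t$, $p_t$ and the number $K_t$ of packets that have left $S$ since time $0$. Moreover,
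\begin{equation}\label{eq:free}
X_t=x+\Sigma_t-K_t,\qquad\Sigma_t=\sum_{j<t}A_j .
\end{equation}

\emph{Step 1: change of measure.}
Under a measure $\tP$, let all the variables $A_t,T_t,\xi_t$ be independent, with $T_t$ Bernoulli$(q_1)$ and with $A_t,\xi_t$ distributed as before. This describes a source that always has something to send. Define $K_t$ by the same function of the observations and $X_t$ by \eqref{eq:free}, allowing negative values. Under $\tP$, the vectors $A$ and $\mathcal O$ are independent.

Given the past, the two measures differ only in that $\Prb$ forces $T_t=0$ when $X_t=0$. Put $\zeta_t=(q_1-T_t)/(1-q_1)$, so that $1+\zeta_t=(1-T_t)/(1-q_1)$. Then
\[
\frac{d\Prb}{d\tP}=\prod_{t<n}\bigl(1+\ind{X_t=0}\,\zeta_t\bigr),\qquad
\tE\zeta_t=0,\qquad\tE\zeta_t^2=\frac{q_1}{1-q_1}.
\]
Let $H_t$ indicate that $t$ is one of the first $k$ times in $[r,n)$ at which $X_t=0$, and set
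\[
Z_t=\prod_{j<t}(1+H_j\zeta_j)\ge0 .
\]
Both $H_t$ and $Z_t$ are determined by $A$ and the observations before slot $t$. Hence, given $A$, the process $Z$ is a $\tP$-martingale with $Z_0=1$ and increments $Z_tH_t\zeta_t$. On $\mathcal E$, the density equals $Z_n$. Therefore
\begin{equation}\label{eq:com}
\Prb(\mathcal E,\ X_n<m)\le\tE\bigl[Z_n\ind{0\le X_n<m}\bigr].
\end{equation}

\emph{Step 2: reduction to fixed blocks.}
Partition the integers into blocks $J_i=[im,(i+1)m)$. Given $\mathcal O$, the event $\{0\le X_n<m\}$ confines $\Sigma_n$ to $m$ consecutive integers, and so to two blocks. Put
\[
G_i=\tE\bigl[(Z_n-1)\ind{\Sigma_n\in J_i}\mid\mathcal O\bigr].
\]
By independence, $\tP(\Sigma_n\in J_i\mid\mathcal O)\le mb_n$. Thus the right side of \eqref{eq:com} is at most
\begin{equation}\label{eq:blocks}
2mb_n+2\,\tE\max_i|G_i|\ \le\ 2mb_n+2\Bigl(\sum_i\tE G_i^2\Bigr)^{1/2}.
\end{equation}

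\emph{Step 3: two copies of the arrivals.}
Let $A'$ be a copy of $A$ independent of $(A,\mathcal O)$. Define $\Sigma',X',H',Z'$ from $A'$ and the \emph{same} observations $\mathcal O$. Then
\[
\sum_i\tE G_i^2=\tE\bigl[(Z_n-1)(Z_n'-1)\,\ind{\Sigma_n\text{ and }\Sigma_n'\text{ lie in the same block}}\bigr].
\]
Given $A$ and $A'$, both $Z$ and $Z'$ are martingales in the filtration of the observations. Increments at different times are orthogonal, so
\[
\tE\bigl[(Z_n-1)(Z_n'-1)\mid A,A'\bigr]=\frac{q_1}{1-q_1}\sum_{t=r}^{n-1}\tE\bigl[Z_tH_tZ_t'H_t'\mid A,A'\bigr]\ \ge\ 0 .
\]
Because this is nonnegative and the block indicator depends only on $(A,A')$, we may drop the indicator and obtain an upper bound.

If $H_t'=1$, then at most $k-1$ factors of $Z_t'$ differ from one. Hence $Z_t'H_t'\le(1-q_1)^{1-k}\ind{X_t'=0}$. Also, for $t\ge r$,
\[
\tP(X_t'=0\mid A,\mathcal O)=\tP(\Sigma_t'=K_t-x\mid A,\mathcal O)\le b_r .
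\]
Finally, the martingale property gives $\sum_t\tE[Z_tH_t]=\tE[Z_n\sum_tH_t]\le k$. Together these bounds yield
\[
\sum_i\tE G_i^2\le q_1(1-q_1)^{-k}\,b_r\,k .
\]
Substituting in \eqref{eq:blocks} proves the lemma.
\end{proof}

\subsection{Averaging over windows}

Put $\iota=\eps/\gamma_1$ and $\Lambda=\ln\frac1{1-q_1}$. A union bound and Markov's inequality give
\[
\Prb(\mathcal E^c)\le\sum_{t<r}\Prb(X_{t_0+t}=0)+\frac1k\sum_{t<n}\Prb(X_{t_0+t}=0).
\]
Average over $t_0$ and apply \eqref{eq:budget} and Lemma~\ref{lem:window}. For every $m\ge1$,
\begin{equation}\label{eq:cdf}
\av{\ind{X<m}}\le r\iota+\frac{n\iota}{k}+2\sqrt{kb_re^{\Lambda k}}+2mb_n .
\end{equation}
Choose
\[
r=\left\lfloor\frac1{\iota\ln(1/\iota)}\right\rfloor,\qquad
k=\left\lfloor\frac{0.99\ln(1/\iota)}{2\Lambda}\right\rfloor,\qquad
n=\left\lfloor\frac{k}{5\iota}\right\rfloor .
\]
For small $\iota$ we have $1\le r\le n$. Furthermore $r\iota\to0$, $n\iota/k\le1/5$, and
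\[
kb_re^{\Lambda k}=O\bigl(\iota^{0.005}\ln^{3/2}(1/\iota)\bigr)\to0 .
\]
So the right side of \eqref{eq:cdf} is at most $1-c+2mb_n$, where $c=4/5-o(1)$ depends on neither $m$ nor the controller. Summing the tail probabilities,
\[
\av X\ \ge\ \sum_{m\ge1}(c-2mb_n)^+\ \ge\ \frac{c^2}{4b_n}-c
\ =\ \left(\frac4{25}\sqrt{\frac{0.99\,\pi}{5}}-o(1)\right)\sigma\sqrt{\frac{\ln(1/\iota)}{\Lambda\,\iota}} .
\]
The numerical constant exceeds $0.126>1/8$. Since $\Dl\ge\av X/\lambda_1$, we obtain \eqref{eq:lower}. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Fix $\delta\in(0,1)$ such that $\mu(0)\le\lambda_1-\delta$, $\lambda_1+\delta\le\mu(1)$ and $\lambda_1+\delta<s$. The controller chooses a mode $u_t\in\{-1,0,1\}$ and sets $p_t$ so that
\begin{equation}\label{eq:modes}
\mu(p_t)=\lambda_1+\delta u_t .
\end{equation}
Mode $0$ is the acceptance probability $p_a^*$ of \cite{Partial}. Mode $1$ drains the source queue, and mode $-1$ lets it fill while the relay is nonempty.

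Forwarded packets have priority. When $F_t>0$, the drift of $F$ is therefore at most $\mu(p_t)-s\le\lambda_1+\delta-s<0$. By Lemma~\ref{lem:drift}(a), every controller with $\mu(p_t)\le\lambda_1+\delta$ has
\begin{equation}\label{eq:F}
\av F=O(1).
\end{equation}
It remains to bound the source queue and to prove that the relay is stable.

\subsection{The probing controller}

Set
\[
w=\left\lceil\frac{128}{\delta^2}\ln\frac1\eps\right\rceil,\qquad
\ell=\left\lceil4\sqrt{\frac{\gamma_1w}{\delta\eps}}\right\rceil,\qquad h=5\ell .
\]
Thus $h=\Theta(\sqrt{\eps^{-1}\ln(1/\eps)})$. Time is divided into frames of $h$ slots, and the same rule is used in each frame. Number the slots of a frame $0,\dots,h-1$.
\begin{enumerate}
\item \emph{Probe.} Start in mode $1$. At the start of each slot $t\ge w$, count the packets that left $S$ in the last $w$ slots. If there are at most $(\lambda_1+\delta/2)w$, raise an \emph{alarm} and end the probe. Otherwise, end the probe with probability $1/w$ if $\ell\le t<2\ell$, and end it for certain if $t=2\ell$. Let $\tau$ be the ending time, so that the probe occupies slots $0,\dots,\tau-1$.
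\item \emph{After an alarm,} use mode $-1$ for the rest of the frame.
\item \emph{Without an alarm,} use mode $-1$ for $\tau-1$ slots and then mode $0$ for the rest of the frame.
\end{enumerate}
A probe without an alarm is thus undone, except for a single slot of draining. Over a frame,
\begin{equation}\label{eq:usum}
\sum_{t<h}u_t=1\ \text{ without an alarm},\qquad -h\le\sum_{t<h}u_t\le-\ell\ \text{ with an alarm}.
\end{equation}
The random ending of the probe makes it likely that a near-empty queue is followed by an alarm.

We now analyze one frame, for small $\eps$. Probabilities and expectations are conditional on the history at its start, unless we say otherwise. Let $P_{\rm al}$ be the probability of an alarm and $N$ the number of empty slots in the frame. Put $\bar B_t=\E[B_t\mid\F_t]$ and
\[
M_t=\sum_{j<t}\bigl[(A_j-\lambda_1)-(B_j-\bar B_j)\bigr].
\]
Then $\E M_h=0$, $\E M_h^2\le h/2$ and $|M_h|\le2h$.

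Let $\mathcal G$ be the event that, for every interval $I$ of slots in the frame,
\[
\Bigl|\sum_{j\in I}(A_j-\lambda_1)\Bigr|\le\frac\delta8\sqrt{w|I|}\qquad\text{and}\qquad
\Bigl|\sum_{j\in I}(B_j-\bar B_j)\Bigr|\le\frac\delta8\sqrt{w|I|}.
\]
By the Azuma--Hoeffding inequality and a union bound,
\[
\Prb(\mathcal G^c)\le4h^2e^{-\delta^2w/32}\le4h^2\eps^4\le h^{-4}.
\]

We record two consequences of \eqref{eq:X} and \eqref{eq:modes}. First, suppose $X_0\ge h$. Then no slot of the frame is empty. Since $\bar B_t\ge\lambda_1+\delta u_t$, on $\mathcal G$ any $w$ consecutive probing slots contain at least $(\lambda_1+7\delta/8)w$ departures. Hence
\begin{equation}\label{eq:high}
X_0\ge h\quad\Longrightarrow\quad X_h\le X_0+M_h-\delta\sum_{t<h}u_t\quad\text{and}\quad P_{\rm al}\le h^{-4}.
\end{equation}
Second, suppose $Y_0\ge h$. Then the relay is nonempty in every slot of the frame, so $\bar B_t=\lambda_1+\delta u_t$. Hence
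\begin{equation}\label{eq:busy}
Y_0\ge h\quad\Longrightarrow\quad X_t\ge X_i+M_t-M_i-\delta\sum_{i\le j<t}u_j\qquad(0\le i\le t\le h).
\end{equation}

\subsection{The source queue}

\begin{lemma}\label{lem:tail}
Unconditionally, $\E e^{\delta X_t/(8h)}\le9$ at all times $t$.
\end{lemma}

\begin{proof}
Put $\theta=\delta/(8h)$. For real $x$ let $y=(x-2h)^+$ and $f(x)=e^{\theta y}-1-\theta y$. The function $f$ is nondecreasing and continuously differentiable, with $f'(x)=\theta(e^{\theta y}-1)$ and $f''(x)\le\theta^2e^{\theta y}$ almost everywhere.

Suppose $X_0=x\ge h$ and let $z=M_h-\delta\sum_tu_t$. By \eqref{eq:usum} and \eqref{eq:high}, we have $X_h\le x+z$, $|z|\le3h$, $\E z\le-\delta/2$ and $\E z^2\le2h$. Taylor's formula and the bound $e^{3\theta h}\le e^{3/8}<3/2$ give
\[
\E f(X_h)-f(x)\le-\frac{\delta\theta}2(e^{\theta y}-1)+\theta^2h\,e^{3\theta h}e^{\theta y}
\le-\frac{\delta\theta}4e^{\theta y}+\frac{\delta\theta}2
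\le-\frac{\delta\theta}4f(x)+\frac{\delta\theta}2 .
\]
If $x<h$, then $f(X_h)=f(x)=0$ and the resulting inequality holds again.

By induction, the unconditional mean of $f(X)$ is at most $2$ at the start of every frame. Since $e^{\theta y}\le2f(x)+2$, the mean of $e^{\theta(X-2h)^+}$ is at most $6$ at those times. The queue grows by at most $h$ within a frame, so $\E e^{\theta X_t}\le6e^{3\theta h}\le9$.
\end{proof}

Jensen's inequality gives $\av X=O(h)$. Together with \eqref{eq:F}, this is the required bound on $\Dl$.

\subsection{Empty slots and alarms}

The next lemma charges the empty slots to the alarms, and the one after it shows that alarms are rare.

\begin{lemma}\label{lem:empty}
If $Y_0\ge h$, then $\E N\le8wP_{\rm al}+h^{-2}$ and $\E N^2\le5w^2$.
\end{lemma}

\begin{proof}
Let $\rho$ be the first time $t\le\tau$ with $X_t\le\delta w/4$, and put $\rho=\infty$ if there is none. We first count the empty slots on $\mathcal G$.

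\emph{During the probe.} Suppose that $\rho<\infty$ and $\tau\ge\rho+w$. The departures in slots $\rho,\dots,\rho+w-1$ number at most $X_\rho$ plus the arrivals in those slots, and so at most $(\lambda_1+3\delta/8)w$. An alarm is therefore raised at time $\rho+w$. Thus the probe contains at most $w$ empty slots, and none if $\rho=\infty$.

\emph{In mode $-1$.} By \eqref{eq:busy},
\[
X_{\tau+j}\ge X_\tau+\delta j-\frac\delta4\sqrt{wj}.
\]
The right side is positive for $j\ge w$. If $X_\tau>\delta w/4$, it is positive for all $j$. So this phase also contains at most $w$ empty slots, and none if $\rho=\infty$.

\emph{In mode $0$.} There was no alarm, so $\tau\ge\ell$. By \eqref{eq:busy} with $i=\tau$, we have $X_t\ge\delta(\ell-1)-\frac\delta4\sqrt{wh}$. This is positive because $w=o(\ell)$.

We conclude that
\begin{equation}\label{eq:N}
N\le2w\,\ind{\rho<\infty}\qquad\text{on }\mathcal G .
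\end{equation}

Next, attach to each time $t$ an independent coin that says ``stop'' with probability $1/w$. The probe consults it when $\ell\le t<2\ell$. The event $\{\rho=t\}$ is independent of the coins at times $t$ and later. Let $\mathcal C$ be the event that $\rho<\infty$ and none of the coins at times $\rho,\dots,\rho+w-1$ says ``stop''. Then
\[
\Prb(\mathcal C)=(1-1/w)^w\,\Prb(\rho<\infty)\ge\tfrac14\Prb(\rho<\infty).
\]
On $\mathcal C\cap\mathcal G\cap\{\rho\le2\ell-w\}$, the probe cannot end before time $\rho+w$ except by an alarm. By the argument above, an alarm is raised. Also,
\[
\Prb(2\ell-w<\rho<\infty)\le\Prb(\tau>2\ell-w)\le(1-1/w)^{\ell-w}\le h^{-4}.
\]
Hence $\Prb(\rho<\infty)\le4P_{\rm al}+8h^{-4}$. Both claims now follow from \eqref{eq:N}, $N\le h$ and $\Prb(\mathcal G^c)\le h^{-4}$.
\end{proof}

\begin{lemma}\label{lem:alarm}
Let $\phi(x)=\bigl((2-x/h)^+\bigr)^2$. If $Y_0\ge h$, then
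\[
\E\phi(X_h)-\phi(X_0)\le-\frac\delta4P_{\rm al}+\frac6h .
\]
\end{lemma}

\begin{proof}
Let $x=X_0$ and $z=M_h-\delta+\delta\ell\,\ind{\text{alarm}}$. By \eqref{eq:usum} and \eqref{eq:busy}, $X_h\ge x+z$. Moreover,
\[
\E z=-\delta+\delta\ell P_{\rm al},\qquad\E z^2\le h+2+2\delta^2\ell^2P_{\rm al}.
\]
The function $\phi$ is nonincreasing and satisfies $\phi(x+z)\le\phi(x)+\phi'(x)z+z^2/h^2$. Also $|\phi'(x)|\le4/h$, since $x\ge0$. Therefore
\[
\E\phi(X_h)-\phi(x)\le\frac4h+\frac{h+2}{h^2}-\Bigl(\delta\ell\,|\phi'(x)|-\frac{2\delta^2}{25}\Bigr)P_{\rm al}.
\]
If $x<h$, then $\ell|\phi'(x)|\ge2/5$ and the bracket is at least $8\delta/25\ge\delta/4$. If $x\ge h$, then $P_{\rm al}\le h^{-4}$ by \eqref{eq:high}. The claim follows in both cases.
\end{proof}

Put $\psi=(32w/\delta)\phi$. By the two lemmas and the choice of $\ell$, whenever $Y_0\ge h$,
\begin{equation}\label{eq:corrector}
\E\bigl[N+\psi(X_h)-\psi(X_0)\bigr]\le\frac{200\,w}{\delta h}\le\frac{\eps h}{2\gamma_1}.
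\end{equation}

\subsection{The relay queue}

We state the last step for a general frame length, since it is used again in Section~\ref{sec:bench}.

\begin{lemma}\label{lem:relay}
Assume \eqref{eq:assume} and \eqref{eq:face}. Consider a controller and a division of time into frames of length $h$, with $1\le h\le h_1\le\eps^{-2/3}$. Suppose that:
\begin{enumerate}
\item[(a)] $\sup_t\E e^{X_t/h_1}\le C$ unconditionally;
\item[(b)] there is a function $\psi:\mathbb Z_+\to[0,C\sqrt h]$ such that every frame with $Y_0\ge h$ satisfies
\[
\E[N+\psi(X_h)-\psi(X_0)]\le\frac{\eps h}{2\gamma_1}\qquad\text{and}\qquad\E N^2\le Ch .
\]
\end{enumerate}
Then, for small $\eps$, the controller is stable and $\av{X+Y}=O(1/\eps)$.
\end{lemma}

\begin{proof}
Let $W=X+Y+\gamma_1\psi(X)$ and $\Phi=\bigl((W-1/\eps)^+\bigr)^2$. Write $\Delta$ for the change over a frame. We have $\Delta\Phi\le2(W_0-1/\eps)^+\Delta W+(\Delta W)^2$.

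Suppose $Y_0\ge h$. By \eqref{eq:sum}, $\Delta W=-\eps h+\gamma_1(N+\Delta\psi)+M'$, where $M'$ is a sum of $h$ bounded martingale differences. By (b), $\E\Delta W\le-\eps h/2$ and $\E(\Delta W)^2\le Ch$. Hence
\[
\E\Delta\Phi\le-\eps h\,(W_0-1/\eps)^++Ch .
\]

Suppose $Y_0<h$. Then $W_0$ and $W_h$ are at most $X_0+Ch$, and $Ch\le1/(2\eps)$. If $X_0\le1/(2\eps)$, then $\Phi$ vanishes at both ends of the frame. Otherwise $W_0,W_h\le2X_0$, so that $\Delta\Phi+\eps h(W_0-1/\eps)^+\le6X_0^2$.

Taking unconditional expectations, every frame satisfies
\[
\E\Delta\Phi\le-\eps h\,\E(W_0-1/\eps)^++Ch+6\,\E\bigl[X_0^2\,\ind{X_0>1/(2\eps)}\bigr].
\]
By (a), the last term is $O(\eps^{-2}\exp(-\eps^{-1/3}/2))=o(1)$. Sum over the frames. The average of $\E(W-1/\eps)^+$ over their starting times is $O(1/\eps)$, and $\E\Phi$ grows at most linearly in time. Since $X+Y$ grows by at most $2h$ within a frame, the first fact gives $\av{X+Y}=O(1/\eps)$ and the second gives stability.
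\end{proof}

For the probing controller, (a) holds with $h_1=8h/\delta$ by Lemma~\ref{lem:tail}. Condition (b) follows from \eqref{eq:corrector} and Lemma~\ref{lem:empty}, because $0\le\psi\le128w/\delta$ and $w^2=o(h)$. This proves Theorem~\ref{thm:upper}. \hfill$\square$

\section{Proof of Theorem \ref{thm:bench}}\label{sec:bench}

In any slot, with conditional probability at least $\alpha=\lambda_1(1-q_1)(1-q_2)^2$, nobody transmits and the only arrival is at $S$. Here we used $\lambda_2\le q_2$. All applications of Lemma~\ref{lem:drift}(b) below use this $\alpha$.

We also need a fact about fixed controllers, which corresponds to the subregion $\mathcal R_2(p_a)$ of \cite{Partial}. Let $\mu=\mu(p_a)$ satisfy
\begin{equation}\label{eq:R2}
\lambda_1<\mu\qquad\text{and}\qquad\lambda_1+\lambda_2-s+\gamma_1(1-\lambda_1/\mu)<0 .
\end{equation}
The drift of $X$ is at most $\lambda_1-\mu$ when $X_t>0$, so $\av X\le9/(2(\mu-\lambda_1))$. Let $U=Y+(1-\gamma_1/\mu)X$, and note that $0<\gamma_1<\mu(0)\le\mu$. By \eqref{eq:X} and \eqref{eq:sum}, the drift of $U$ when $Y_t>0$ equals the negative expression in \eqref{eq:R2}. When $Y_t=0$ we have $U_t\le X_t$. Lemma~\ref{lem:drift}(a) shows that the controller is stable, with $\av{X+Y}<\infty$.

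\subsection{The partial cooperation segment}

\emph{Total backlog.} By \eqref{eq:sum}, the drift of $X+Y$ is always at least $-\eps$. Lemma~\ref{lem:drift}(b) gives $\av{X+Y}=\Omega(1/\eps)$.

\emph{Fixed controllers.} The drift $d_t$ of $X$ equals $\lambda_1-\mu(p_a)$ when both queues are nonempty. Otherwise it differs from this value by at most one. Put $\eta_0=\eps/\gamma_1+\eps/\gamma_2$. For a stable controller the time average of $\E d_t$ tends to zero, so \eqref{eq:budget} gives $|\lambda_1-\mu(p_a)|\le\eta_0$ and then $\av{|d|}\le2\eta_0$. By Lemma~\ref{lem:drift}(b), $\av X=\Omega(1/\eps)$.

Conversely, the choice $\mu(p_a)=\lambda_1(1+\eps/(2\gamma_1))$ satisfies \eqref{eq:R2} and gives $\av X=O(1/\eps)$. With \eqref{eq:F}, we obtain $\Dl_{\rm fix}=\Theta(1/\eps)$.

\emph{Queue-aware controllers, lower bound.} From level $j+1$, the source queue moves to $j$ with conditional probability at least $c=\mu(0)(1-\lambda_1)$. Up to any time, there are no more moves from $j+1$ to $j$ than from $j$ to $j+1$. Hence $c\,\av{\ind{X=j+1}}\le\av{\ind{X=j}}$, and \eqref{eq:budget} gives
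\[
\av{\ind{X<m}}\le mc^{-m}\eps/\gamma_1 .
\]
For $m=\lfloor\ln(1/\eps)/(2\ln(1/c))\rfloor$ and small $\eps$, this is at most $1/2$. Thus $\av X\ge m/2$.

\emph{Queue-aware controllers, upper bound.} Use the modes \eqref{eq:modes}, with $u_t=1$ if $X_t>m$ and $u_t=-1$ otherwise. Here
\[
\theta=\frac\delta2,\qquad\kappa=\frac1{\lambda_1(1-e^{-\theta})},\qquad m=\left\lceil\frac1\theta\ln\frac{2\gamma_1\kappa}{\eps}\right\rceil .
\]
A variable $z\in[-1,1]$ with $\E z\le-\delta$ satisfies $\E e^{\theta z}\le1-\theta\delta+\theta^2=1-\delta^2/4$. Applying this above level $m$ gives
\[
\E e^{\theta(X_{t+1}-m)}\le(1-\delta^2/4)\,\E e^{\theta(X_t-m)}+e^\theta .
\]
Hence $\sup_t\E e^{\theta(X_t-m)}\le C$. It follows that $\av X=O(m)$, and that condition (a) of Lemma~\ref{lem:relay} holds with $h=1$ and $h_1=m$.

For condition (b), take $\psi(x)=\kappa e^{-\theta x}$ and suppose $Y_t>0$. The drift of $\psi(X)$ is $-1$ at $X_t=0$. It is nonpositive for $1\le X_t\le m$, where $X$ has drift $\delta$. It is at most $\kappa e^{-\theta m}\le\eps/(2\gamma_1)$ for $X_t>m$. So (b) holds and the controller is stable. With \eqref{eq:F}, we obtain $\Dl_{\rm qa}=\Theta(\ln(1/\eps))$.

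\subsection{The other two segments}

Let $\lambda_1<\mu(0)$. By \eqref{eq:boundary}, the choice $p_a=0$ satisfies \eqref{eq:R2} for every $\eps>0$. It has $F=0$ and $\av X=O(1)$. Every controller has $\Dl\ge1$, because $X_{t+1}\ge A_t$. This proves (ii).

Let $\lambda_1>\mu(1)$. Under any controller, the drift of $Y$ when $Y_t>0$ is at most
\[
\lambda_2+\mu(1)-s\le\bar\lambda_2(\lambda_1)-\bar\lambda_2(\mu(1))<0 .
\]
Hence $\av F\le\av Y=O(1)$.

Put $U=X+\omega Y$. If $X_t>0$ and $p_t=1$, substituting the value of $\omega$ shows that the drift of $U$ is
\[
\lambda_1+\omega\lambda_2-\omega(1-q_1)p_{23}=-\omega\eps,
\]
whether or not the relay is empty. A smaller $p_t$ increases the drift, since $\omega<1$. If $X_t=0$, the drift is at least $\lambda_1+\omega\lambda_2-\omega q_2p_{23}$. This exceeds $-\omega\eps$, because \eqref{eq:assume} implies $q_2<1-q_1$.

By Lemma~\ref{lem:drift}(b), every stable controller has $\av U=\Omega(1/\eps)$, and so $\av X=\Omega(1/\eps)$. For $p_a=1$, Lemma~\ref{lem:drift}(a) with $V=Y$ gives stability and $\av U=O(1/\eps)$. This proves (iii). \hfill$\square$

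\section{Numerical Results}\label{sec:num}

We evaluate the formulas on the example of \cite{Partial}, where $q_1=0.2$, $q_2=0.3$, $p_{13}=0.5$, $p_{12}=0.9$ and $p_{23}=0.8$. Then $\mu(0)=0.07$, $\mu(1)=0.133$, $s=0.262$, $\gamma_1=0.022$ and $\gamma_2=0.162$, so \eqref{eq:assume} holds. Table~\ref{tab} gives the optimal orders on the three boundary segments, labeled as in \cite{Partial}.

\begin{table}[h]
\caption{Optimal order of the source delay at distance $\eps$ from the boundary}\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Segment & Range of $\lambda_1$ & Fixed & Overhearing & Queue-aware\\ \hline
$AB$ & $(0,\,0.07)$ & $1$ & $1$ & $1$\\ \hline
$BC$ & $(0.07,\,0.133)$ & $1/\eps$ & $\sqrt{\ln(1/\eps)/\eps}$ & $\ln(1/\eps)$\\ \hline
$CD$ & $(0.133,\,0.64\,\omega)$, with $0.64\,\omega\approx0.1666$ & $1/\eps$ & $1/\eps$ & $1/\eps$\\ \hline
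\end{tabular}
\end{table}

Take $\lambda_1=0.1$ on $BC$, so that $\lambda_2=0.162-\eps$. With $\delta=0.03$, the probing controller uses the acceptance probabilities $0$, $10/21$ and $20/21$. The middle value is the $p_a^*$ of \cite{Partial}. For small $\eps$, Theorem~\ref{thm:lower} says that no stable overhearing controller has delay below
\[
0.117\sqrt{\frac{\ln(0.022/\eps)}{\eps}}\quad\text{slots}.
\]
The constants in Section~\ref{sec:upper} were chosen to keep the proof short, and they are large. The table describes the limit $\eps\downarrow0$, and we claim no gain for this particular controller at moderate loads.

\section{Conclusion}\label{sec:concl}

Near an interior point of the partial cooperation segment, a relay that only overhears the channel can reduce the source's delay from order $1/\eps$ to order $\sqrt{\eps^{-1}\ln(1/\eps)}$, and no further. Counting acknowledgments is enough to reach this limit. Going below it requires additional information about the source queue, which allows logarithmic delay. The exact leading constant remains open, as does the optimal order at the two endpoints of the segment, where the controller can no longer push the source queue in both directions.

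\end{document}
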